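# Gaussian channels with arbitrary cost constraints: extremality of the power constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper compares all input constraints that give a channel with additive Gaussian noise the same capacity. A constraint may be any Borel set of admissible codewords in $\mathbb R^n$ whose maximal mutual information $nC$ is finite. We show that the power constraint has the smallest error exponent between its critical rate and capacity, the smallest strong converse exponent and, at error probability $\epsilon\le\frac12$, the largest second-order backoff from $nC$. For every $\epsilon\in(0,1)$, we bound the difference between the logarithm of the maximal code size and $nC$ from both sides. The coefficients of $\sqrt n$ are the best possible, and the remainder is $O(n^{1/4})$ uniformly over constraints. For Gaussian noise we also find the sharp second-order terms in Fano's inequality (under maximal error probability) and in the Ahlswede–Dueck theorem that every bad code has a good subcode. The results follow from an extremal inequality: at fixed mutual information, the Gaussian input minimizes the Augustin information of every order in $(0,1)$ and maximizes that of every finite order above $1$.

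## I. Introduction

This paper asks how the approach to capacity depends on the cost function. Peak limits, finite constellations and average power limits can all be tuned to give a Gaussian channel the same capacity. Which of them makes that capacity hardest to approach?

The power constraint is well understood. Shannon [2] and Gallager [3] determined its error exponent above the critical rate, and Oohama [4] determined its strong converse exponent. Hayashi [5] and Polyanskiy et al. [6] found its dispersion, which in terms of the capacity $C$ (in nats) is

$$V_{\mathsf G}(C)=\tfrac12\left(1-e^{-4C}\right).\tag{1}$$

For a general separable cost $\mathsf b$, Kostina and Verdú [1] expressed capacity and dispersion as the mean $C(\beta)$ and variance $V(\beta)$ of the $\mathsf b$-tilted information density. Their dispersion theorem requires finite alphabets or a symmetry condition, and their strong converse requires bounded conditional variances. Since essentially every input distribution is optimal for some cost [7], a comparison of all costs calls for an inequality valid for all inputs.

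Comparisons at fixed capacity are known when the channel varies instead. Among binary-input symmetric channels, the binary symmetric and erasure channels are the extremes of Gallager's function [8], [9]. There are also bounds that apply to arbitrary codes. Ahlswede and Dueck [10] showed that every bad code for a discrete memoryless channel contains a good subcode of almost the same rate. For Gaussian noise, Polyanskiy and Verdú [11, Theorem 8] obtained a Fano-type inequality with an $O(\sqrt n)$ remainder. The closest result to ours is due to Liu, van Handel and Verdú [12, Theorem 3.5], who used reverse hypercontractivity to obtain, with no power constraint,

$$\log M\le I(X;Y)+\sqrt{2n\log\tfrac1{1-\epsilon}}+\log\tfrac1{1-\epsilon}\tag{2}$$

for codes with maximal (or geometric average) error probability $\epsilon$. Sibson's information in Gaussian noise was recently studied in [13].

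In this paper, we show that the exponential bounds of the power-constrained channel hold at every blocklength for every constraint set $F\subset\mathbb R^n$ with the same maximal mutual information $nC$. We also show that the maximal code size satisfies

$$-\sqrt{nV_{\mathsf G}(C)}\,[Q^{-1}(\epsilon)]^+-O(n^{1/4})\le\log M^\star(F,\epsilon)-nC\le\sqrt{nV_{\mathsf G}(C)}\,\ell(\epsilon)+O(n^{1/4}).\tag{3}$$

Here $Q=1-\Phi$ is the tail function of a standard normal variable $G$, and

$$\ell(\epsilon)=\mathbb E\left[\left(G-Q^{-1}(\epsilon)\right)^+\right].\tag{4}$$

Both coefficients in (3) are optimal for every $C>0$ and $\epsilon\in(0,1)$. For $\epsilon\le\frac12$ the lower bound is attained by the power constraint. The upper bound is attained when $F$ is itself a good power-constrained code. For the quantities of [1], we obtain $V(\beta)\le V_{\mathsf G}(C(\beta))$ in Gaussian noise whenever the tilted information density is defined as in [1, Theorem 1].

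As in [12], the starting point is Borell's reverse hypercontractivity [14]. We write it as an inequality for the Laplace transform (a viewpoint also used in [15]) and sharpen it by a dilation, in the spirit of the dimensional inequalities of [16]. Combined with the entropy power inequality, the result is exact for every Gaussian input. To pass from exponential moments to fixed error probabilities, we use Ehrhard's inequality [17], which was applied to convex functions of Gaussian vectors in [18], [19]. It takes the place of the central limit theorem, which fails for general $F$.

Section II states the extremal inequality. Section III gives the coding bounds. Section IV shows that they are tight and specializes them to separable costs.

## II. Augustin information in Gaussian noise

Logarithms are natural. The channel is $Y=X+Z$, where $Z\sim\mathcal N(0,\mathbf I)$ on $\mathbb R^n$ is independent of $X$. Write

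$$W_x=\mathcal N(x,\mathbf I),\qquad \imath(x;y)=\log\frac{dW_x}{dP_Y}(y).$$

The parameters $\rho>-1$ and $\alpha>0$ are always related by $\alpha=1/(1+\rho)$, and $D_\alpha$ denotes Rényi divergence.

**Definition 1** (Augustin information [20], [22]).

$$I_\alpha(X)=\inf_\mu\ \mathbb E\left[D_\alpha(W_X\|\mu)\right],\tag{5}$$

where the infimum is over probability measures on $\mathbb R^n$.

Given $C\ge0$, let $u=e^{2C}-1$ be the signal-to-noise ratio at which the power-constrained channel has capacity $C$. With $\delta(\tau)=\frac12(\tau-1-\log\tau)$, define

$$E_{\mathsf G}(\rho,C)=\max_{t>0}\left\{\frac\rho2\log\left(1+\frac ut\right)-(1+\rho)\,\delta\!\left(\frac t{1+\rho}\right)\right\}.\tag{6}$$

This is Gallager's function for the power constraint [3, Sec. 7.4], whose free parameter is $(t+u)/(1+\rho)$. The derivative in $t$ has the sign of $\rho t-(t-1)(t+u)$. Hence the maximizer $t_\rho$ is the unique positive solution of

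$$(t-1)(t+u)=\rho t,\tag{7}$$

and it lies between $1$ and $1+\rho$. For $\rho\neq0$, the ratio $E_{\mathsf G}(\rho,C)/\rho$ is continuous and nondecreasing in $C$.

**Theorem 1.** *Let $X$ be any random vector in $\mathbb R^n$ with $I(X;Y)=nC<\infty$. For every $\rho\in(-1,\infty)\setminus\{0\}$,*

$$\rho\,I_\alpha(X)\ge nE_{\mathsf G}(\rho,C).\tag{8}$$

*Equality holds for $X\sim\mathcal N(0,u\mathbf I)$.*

*Proof:* Appendix A. ∎

*Remark 1.* No moment assumption is made on $X$. Taking $\rho>0$ shows that, at fixed mutual information, the Gaussian input minimizes the sphere-packing function $\sup_{\rho>0}\rho\,(I_\alpha(X)-nR)$ at every rate $R$.

**Corollary 2.** *Under the assumptions of Theorem 1,*

$$I_\alpha(X)\ge nC-\frac\rho2\,nV_{\mathsf G}(C)\quad\text{for all }\rho>0,\tag{9}$$

$$\mathbb E\big[\mathrm{Var}[\imath(X;Y)\mid X]\big]\le nV_{\mathsf G}(C).\tag{10}$$

*If $\mathbb E|X|^2<\infty$, then (10) is strict unless $X$ is Gaussian with covariance $u\mathbf I$.*

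*Proof:* Appendix B. ∎

## III. Nonasymptotic bounds

Let $F\subset\mathbb R^n$ be a nonempty Borel set. A maximal cost constraint, separable or not, corresponds to $F=\{x:\mathsf b(x)\le\beta\}$. Nonsingular colored Gaussian noise and known deterministic distortion of the input are covered by replacing $F$ with its distorted and whitened image.

**Definition 2.** A code of size $M$ for $F$ consists of codewords $x_1,\dots,x_M\in F$ and disjoint decoding regions $\mathcal D_1,\dots,\mathcal D_M$. Its average and maximal error probabilities are the average and the maximum of $1-W_{x_m}(\mathcal D_m)$. The largest size compatible with average error probability at most $\epsilon$ is $M^\star(F,\epsilon)$.

The bounds below depend on $F$ only through $n$ and

$$\mathbb I(F)=\sup_{X\in F\text{ a.s.}}I(X;Y).\tag{11}$$

Denote

$$E_{\rm r}(R,C)=\max_{0\le\rho\le1}\{E_{\mathsf G}(\rho,C)-\rho R\},\qquad E_{\rm sc}(R,C)=\sup_{-1<\rho\le0}\{E_{\mathsf G}(\rho,C)-\rho R\}.$$

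Taking $t=1$ in (6) shows that these are positive for $R<C$ and $R>C$, respectively.

**Theorem 3** (Exponential bounds). *Let $\mathbb I(F)=nC<\infty$ and $\log M=nR$.*

a) *Some code of size $M$ for $F$ has average error probability at most $\exp(-nE_{\rm r}(R,C))$.*

b) *Every code of size $M$ for $F$ has average probability of correct decoding at most $\exp(-nE_{\rm sc}(R,C))$.*

*Proof:* Let $r_\alpha=\inf_\mu\sup_{x\in F}D_\alpha(W_x\|\mu)$. We use the minimax theorem for Rényi divergence ([20]; for general alphabets, [21], [22]). It states that $r_\alpha$ is the supremum, over finitely supported inputs in $F$, both of $I_\alpha(X)$ and of Sibson's information

$$I^{\rm S}_\alpha(X)=\inf_\mu D_\alpha(P_{XY}\|P_X\times\mu).$$

For a), let $0<\rho\le1$. Since $r_\alpha\ge I_\alpha(X)$ for every input in $F$, Theorem 1 gives $\rho r_\alpha\ge nE_{\mathsf G}(\rho,C)$. For each finitely supported input, Gallager's bound [3, Theorem 5.6.1] provides a code with error probability at most $(M-1)^\rho\exp(-\rho I^{\rm S}_\alpha(X))$. Choose $I_\alpha^{\rm S}(X)$ close enough to $r_\alpha$.

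For b), let $-1<\rho<0$. Theorem 1 gives $r_\alpha\le nE_{\mathsf G}(\rho,C)/\rho$. Let $P_{\rm c}$ be the probability of correct decoding. If the output is instead drawn from $\mu$ independently of the message, that probability is at most $1/M$. Data processing therefore gives Arimoto's bound [23],

$$r_\alpha\ge\log M+\frac1{|\rho|}\log P_{\rm c}.$$

Combining the two inequalities proves b). ∎

The next result treats fixed error probabilities.

**Theorem 4** (Second-order bounds). *Let $\mathbb I(F)=nC<\infty$ and $v=nV_{\mathsf G}(C)$. For $0<\epsilon<1$,*

$$\log M^\star(F,\epsilon)\ge nC-\sqrt v\,[Q^{-1}(\epsilon)]^+-K(1+v^{1/4}),\tag{12}$$

$$\log M^\star(F,\epsilon)\le nC+\sqrt v\,\ell(\epsilon)+K(1+v^{1/4}).\tag{13}$$

*For $0<\epsilon_1<\epsilon_2<1$,*

$$\log\frac{M^\star(F,\epsilon_2)}{M^\star(F,\epsilon_1)}\le\sqrt v\left(Q^{-1}(\epsilon_1)-Q^{-1}(\epsilon_2)\right)+K(1+v^{1/4}).\tag{14}$$

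*The constant $K$ depends only on the error probabilities, and not on $n$ or $F$.*

*Proof:* The main steps are as follows; details are in Appendices C and D. The information density is concave in the output. By Ehrhard's inequality, its conditional quantiles are therefore concave on the Gaussian scale. The exponential moment bound (9) limits their slope far in the lower tail, and concavity carries that limit to every fixed quantile. Finally, the average conditional quantile controls the code size in both directions. ∎

The same argument applies to an individual code, with no constraint on its codewords.

**Theorem 5** (Fano's inequality and good subcodes). *Consider any code of size $M=e^{nR}$ in $\mathbb R^n$, and let $v=nV_{\mathsf G}(R)$. The following hold with $K$ depending only on the error probabilities.*

a) *If the maximal error probability is at most $\epsilon\in(0,1)$ and the message $S$ is equiprobable, then*

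$$H(S|Y)\le\sqrt v\,\ell(\epsilon)+K(1+v^{1/4}).\tag{15}$$

b) *Let $0<\epsilon_1<\epsilon_2<1$. If the average error probability is at most $\epsilon_2$, then some $M'$ of the codewords, with new decoding regions, have maximal error probability at most $\epsilon_1$, where*

$$\log M'\ge\log M-\sqrt v\left(Q^{-1}(\epsilon_1)-Q^{-1}(\epsilon_2)\right)-K(1+v^{1/4}).\tag{16}$$

*Proof:* Appendix D. ∎

*Remark 2.* With $z=\Phi^{-1}(\epsilon)$, we have

$$\ell(\epsilon)=\mathbb E[\max\{z,G\}]\le\mathbb E[G\mid G>z]\le\sqrt{2\log\tfrac1{1-\epsilon}}.$$

Since $V_{\mathsf G}<\frac12$, the coefficient of $\sqrt n$ in (15) is smaller than that in (2) by a factor exceeding $\sqrt2$, at every rate and every $\epsilon$. On the other hand, (2) has an explicit remainder and holds under a weaker error criterion.

## IV. Asymptotic analysis

### A. Tightness

**Theorem 6.** *Fix $C>0$, and let $B_n=\{x\in\mathbb R^n:|x|^2\le nu\}$, for which $\mathbb I(B_n)=nC-O(\log n)$.*

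a) *Among all sequences $F_n\subset\mathbb R^n$ with $\mathbb I(F_n)/n\to C$, the sequence $B_n$ has the smallest error exponent at each rate between its critical rate and $C$. It also has the smallest strong converse exponent at each rate above $C$.*

b) *Fix the error probabilities. Each of (12), (13) and (14) holds with equality up to $o(\sqrt n)$ for some sequence with $\mathbb I(F_n)/n\to C$. For (14), and for (12) with $\epsilon\le\frac12$, one may take $F_n=B_n$.*

c) *The coefficients of $\sqrt v$ in (15) and (16) cannot be reduced for codes whose rates tend to $C$.*

*Proof:* Appendix E. ∎

### B. Separable costs

Let $\mathsf b:\mathbb R\to[0,\infty]$ be a Borel function, let $\beta>\inf\mathsf b$, and put

$$F_n=\Big\{x^n:\sum_{i=1}^n\mathsf b(x_i)\le n\beta\Big\},\qquad C(\beta)=\sup_{\mathbb E[\mathsf b(\mathsf X)]\le\beta}I(\mathsf X;\mathsf Y).$$

Assume that $C(\beta)<\infty$. It is standard that $\mathbb I(F_n)\le nC(\beta)$ and $\mathbb I(F_n)/n\to C(\beta)$ (cf. [1, Remark 1]). Theorem 3 therefore gives an error exponent of at least $E_{\rm r}(R,C(\beta))$ and a strong converse exponent of at least $E_{\rm sc}(R,C(\beta))$, with no further assumption on the cost.

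For the dispersion, we adopt the assumptions of [1, Theorem 1]: $C(\beta)<C(\infty)$, the derivative $\lambda^\star=C'(\beta)$ exists, and the supremum is attained by an input with $\mathbb E[\mathsf b(\mathsf X^\star)]=\beta$. The $\mathsf b$-tilted information density and its variance are

$$\jmath=\imath(\mathsf X^\star;\mathsf Y^\star)-\lambda^\star(\mathsf b(\mathsf X^\star)-\beta),\qquad V(\beta)=\mathrm{Var}[\jmath].$$

**Theorem 7.** *Under these assumptions,*

$$V(\beta)\le\tfrac12\left(1-e^{-4C(\beta)}\right).\tag{17}$$

*If $\mathsf X^\star$ has finite variance, equality requires $\mathsf b$ to agree almost everywhere with a quadratic polynomial. If $\mathsf b(\mathsf X^\star)$ has finite variance, then for $0<\epsilon<1$,*

$$\log M^\star(F_n,\epsilon)\ge nC(\beta)-\sqrt{nV(\beta)}\,Q^{-1}(\epsilon)+o(\sqrt n).\tag{18}$$

*Proof:* Appendix F. ∎

Thus, when both variances are finite and $\epsilon<\frac12$, a nonquadratic cost admits $e^{\Omega(\sqrt n)}$ times as many codewords as the power constraint of equal capacity.

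*Remark 3.* The analogous statement for additive exponential noise of unit mean is false. Under the mean constraint, that channel has $V=(1-e^{-C})^2\sim C^2$ as $C\to0$ [1, Remark 5]. Take instead $\mathsf b(0)=0$, $\mathsf b(a)=1$, $\mathsf b=\infty$ elsewhere, and $\beta=\frac12$. This gives a Z-channel whose optimal constrained input is equiprobable. As $a\to0$, its capacity is $\frac a2\log2+O(a^2)$ and its dispersion is $\frac a2\log^22+O(a^2)$, which is much larger than $C^2$.

## V. Conclusion

In Gaussian noise, the blocklength and the maximal mutual information of a constraint set suffice to bound its exponents and its second-order behavior sharply. The power constraint is extremal for the error exponent above the critical rate, for the strong converse exponent, and for the backoff at $\epsilon\le\frac12$. Two questions remain open. We do not know whether the remainder $O(v^{1/4})$ can be reduced to a logarithm. Nor do we know whether the power constraint minimizes the reliability function below the critical rate, although it minimizes the sphere-packing function there.

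## Appendix A: Proof of Theorem 1

Let $\varphi_t$ denote both $\mathcal N(0,t\mathbf I)$ and its density. We first recall Borell's inequality, written in terms of convolutions.

**Lemma 1** (Borell [14]). *Let $0<t_1<t_2$ and $p_2<p_1<1$ satisfy $t_1/t_2\le(1-p_1)/(1-p_2)$. For measurable $h\ge0$,*

$$\left\|\frac{h*\varphi_{t_2-t_1}}{\varphi_{t_2}}\right\|_{L^{p_2}(\varphi_{t_2})}\ge\left\|\frac h{\varphi_{t_1}}\right\|_{L^{p_1}(\varphi_{t_1})},\tag{19}$$

*where $\|f\|_{L^0}=\exp\mathbb E[\log f]$, provided that this expectation is defined.*

The function $h$ need not be integrable, as one sees by truncation. The next lemma adds a free variance parameter $t$.

**Lemma 2.** *Let $x\in\mathbb R^n$, let $\mu$ be a probability measure, and for $t>0$ put $\kappa=n(1+\rho)\,\delta(t/(1+\rho))$. Then*

$$D_\alpha(W_x\|\mu)\ge D\big(\mathcal N(x,t\mathbf I)\,\|\,\mu*\varphi_\rho\big)-\frac\kappa\rho,\qquad\rho>0,\tag{20}$$

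$$D_\alpha(W_x\|\mu*\varphi_{|\rho|})\le D\big(\mathcal N(x,t\mathbf I)\,\|\,\mu\big)+\frac\kappa{|\rho|},\qquad-1<\rho<0.\tag{21}$$

*Proof:* Translate so that $x=0$, and put

$$s=|\rho|,\qquad p=1-\alpha=\frac\rho{1+\rho},\qquad t_0=1+\rho,\qquad\tau=\frac t{t_0}.$$

Discarding the singular part of $\mu$ only strengthens the claims, so we work with the density $q$ of its absolutely continuous part. Divergences from unnormalized densities are defined by the usual integrals. We may assume that $q$ is not almost everywhere zero and, in (21), that the right side is finite.

Define

$$\Delta_t(q)=\begin{cases}D_\alpha(\varphi_1\|q)-D(\varphi_t\|q*\varphi_s),&\rho>0,\\ D_\alpha(\varphi_1\|q*\varphi_s)-D(\varphi_t\|q),&\rho<0.\end{cases}$$

Both claims say that $\rho\Delta_t(q)\ge-\kappa$.

Let $g(y)=q(y)e^{-|y|^2/(2s)}$ and $\mathcal Lg(\xi)=\int e^{\langle\xi,y\rangle}g(y)\,dy$, so that

$$(q*\varphi_s)(y)=\varphi_s(y)\,\mathcal Lg(y/s).$$

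The function $\log\mathcal Lg$ is convex, finite and at most $s|\xi|^2/2$, so it is integrable against every Gaussian measure. Using $|p|/s=\alpha$, and writing $\|f\|_p=(\int f^p\,dy)^{1/p}$, we find

$$\Delta_t(q)=c+\frac n2\log t-\frac{nt}{2\rho}+\begin{cases}\mathbb E\log\mathcal Lg(\sqrt t\,Z/s)-\log\|g\|_p,&\rho>0,\\ \mathbb E\log g(\sqrt t\,Z)-\log\|\mathcal Lg\|_p,&\rho<0,\end{cases}\tag{22}$$

where $c$ depends only on $n$ and $\rho$.

Now dilate $g$. Let $a=\tau^{-1/2}$ if $\rho>0$ and $a=\tau^{1/2}$ if $\rho<0$. Put $g_a(y)=g(ay)$ and $q_a(y)=g_a(y)e^{|y|^2/(2s)}$. Then

$$\mathcal Lg_a(\xi)=a^{-n}\mathcal Lg(\xi/a),\qquad\|g_a\|_p=a^{-n/p}\|g\|_p,\qquad\|\mathcal Lg_a\|_p=a^{n/p-n}\|\mathcal Lg\|_p.$$

Since $1/p-1=1/\rho$, replacing $(t,g)$ by $(t_0,g_a)$ adds $-\frac n{2\rho}\log\tau$ to the last term of (22) in both cases. Consequently,

$$\Delta_t(q)=\Delta_{t_0}(q_a)+\frac{n(1+\rho)}{2\rho}(\log\tau-\tau+1)=\Delta_{t_0}(q_a)-\frac\kappa\rho.\tag{23}$$

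Apply Lemma 1 to $h=q_a$, with $(t_1,t_2,p_1,p_2)=(1,t_0,p,0)$ if $\rho>0$ and $(t_0,1,0,p)$ if $\rho<0$. In each case it gives $\rho\Delta_{t_0}(q_a)\ge0$, and (23) completes the proof. ∎

We proceed to prove (8). Let $I(t)=I(X;X+\sqrt t\,Z)$. If $\rho>0$, average (20) over $X$ and use the fact that $\mathbb E[D(\mathcal N(X,t\mathbf I)\|\nu)]\ge I(t)$ for every probability measure $\nu$. If $\rho<0$, average (21) with $\mu$ equal to the law of $X+\sqrt t\,Z$. In both cases,

$$\rho I_\alpha(X)\ge\rho I(t)-n(1+\rho)\,\delta\!\left(\frac t{1+\rho}\right).\tag{24}$$

The entropy power of $X+\sqrt t\,Z$ is $te^{2I(t)/n}$. By the entropy power inequality [24], $te^{2I(t)/n}-t$ is nondecreasing in $t$, and it equals $u$ at $t=1$. Thus $I(t)\ge\frac n2\log(1+u/t)$ for $t\ge1$, and the reverse inequality holds for $t\le1$. Since $t_\rho$ lies between $1$ and $1+\rho$,

$$\rho I(t_\rho)\ge\frac{n\rho}2\log\left(1+\frac u{t_\rho}\right).$$

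Substituting in (24) proves (8).

To show equality, let $X\sim\mathcal N(0,u\mathbf I)$, $t=t_\rho$ and $\tau=t/(1+\rho)$. Consider the test channel $\tilde Y=X/t+Z/\sqrt\tau$. By (7), $\tilde Y\sim\mathcal N(0,(1+u/t)\mathbf I)$ and

$$I(X;\tilde Y)=\frac n2\log\frac{t+u}{1+\rho},\qquad D(P_{\tilde Y|X}\|W|P_X)=\frac n2(1+\rho-t+\log\tau).\tag{25}$$

The variational formula for Rényi divergence [25, Theorem 30] gives

$$\rho D_\alpha(W_x\|\mu)\le D(P_{\tilde Y|X=x}\|W_x)+\rho D(P_{\tilde Y|X=x}\|\mu).$$

Average this over $X$, with $\mu=P_{\tilde Y}$ if $\rho>0$ and with arbitrary $\mu$ if $\rho<0$. The result is

$$\rho I_\alpha(X)\le D(P_{\tilde Y|X}\|W|P_X)+\rho I(X;\tilde Y)=nE_{\mathsf G}(\rho,C).\tag{26}$$

## Appendix B: Proof of Corollary 2

Let $\rho>0$, $w=e^{-2C}$, $t=1+\rho w$ and $\tau=t/(1+\rho)\le1$. Then

$$\log\left(1+\frac ut\right)=2C-\log\frac{1+\rho w}{1+\rho w^2}\ge2C-\rho w(1-w),\tag{27}$$

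$$(1+\rho)\,\delta(\tau)\le(1+\rho)\frac{(1-\tau)^2}{4\tau}\le\frac{\rho^2(1-w)^2}4.\tag{28}$$

Since $w(1-w)+\frac12(1-w)^2=V_{\mathsf G}(C)$, this choice of $t$ in (6) gives $E_{\mathsf G}(\rho,C)\ge\rho C-\frac{\rho^2}2V_{\mathsf G}(C)$. This proves (9).

To show (10), note that for fixed $x$,

$$\imath(x;y)=-\log\mathbb E\left[\exp\left(\langle y-x,X-x\rangle-\tfrac12|X-x|^2\right)\right]\tag{29}$$

is finite and concave in $y$. It is therefore bounded above by an affine function. Also, $\mathbb E[e^{-\imath(x;x+Z)}]=1$. Hence $\imath(x;x+Z)$ has a finite moment generating function near zero.

Let $d(x)=D(W_x\|P_Y)$ be its mean, and let $p=1-\alpha$. The quantity

$$\frac{d(x)-D_\alpha(W_x\|P_Y)}p=\frac1{p^2}\log\mathbb E\left[e^{-p(\imath(x;x+Z)-d(x))}\right]$$

is nonnegative and tends to $\frac12\mathrm{Var}[\imath(x;x+Z)]$ as $\rho\downarrow0$. By Fatou's lemma and (5),

$$\mathbb E\big[\mathrm{Var}[\imath(X;Y)\mid X]\big]\le\liminf_{\rho\downarrow0}\frac2\rho\big(nC-I_\alpha(X)\big),\tag{30}$$

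and (10) follows from (9).

Finally, suppose that $\mathbb E|X|^2<\infty$, and let $J$ be the Fisher information of $Y$. De Bruijn's identity gives $I'(1)=(J-n)/2$. Using (24) with $t=1+\rho w$, together with (28), we bound the right side of (30) by $w(n-J)+\frac n2(1-w)^2$. Stam's inequality [24] states that $J\ge nw$. Equality holds only if $Y$ is Gaussian with covariance proportional to $\mathbf I$ [26], and in that case $X$ is Gaussian with covariance $u\mathbf I$.

## Appendix C: Auxiliary result on the quantiles of the information density

Fix an input with $I=I(X;Y)<\infty$, and define

$$\psi_x(z)=\max\{\gamma:\mathbb P[\imath(x;x+Z)\ge\gamma]\ge Q(z)\},\qquad\Psi(z)=\mathbb E[\psi_X(z)].\tag{31}$$

The function $\psi_x$ is nondecreasing, and $\psi_x(G)$ has the distribution of $\imath(x;x+Z)$.

**Lemma 3.** *Let $v\ge nV_{\mathsf G}(I/n)$ and $\sigma(L)=(v^{1/4}+\sqrt{2L+1})^2$. The function $\Psi$ is finite, nondecreasing and concave, and $\mathbb E[\Psi(G)]=I$. For all $z_1<z_2$,*

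$$\Psi(z_2)-\Psi(z_1)\le(z_2-z_1)\,\sigma(|z_1|).\tag{32}$$

*Proof:* Ehrhard's inequality [17] states that for convex sets $A_1,A_2$ of positive measure and $0<\theta<1$,

$$\Phi^{-1}\big(W_x(\theta A_1+(1-\theta)A_2)\big)\ge\theta\,\Phi^{-1}(W_x(A_1))+(1-\theta)\,\Phi^{-1}(W_x(A_2)).$$

Take $A_j=\{y:\imath(x;y)\ge\psi_x(z_j)\}$. These sets are convex by (29), and $W_x(A_j)\ge\Phi(-z_j)$. Their combination thus has probability at least $Q(\theta z_1+(1-\theta)z_2)$. On that combination, $\imath(x;y)\ge\theta\psi_x(z_1)+(1-\theta)\psi_x(z_2)$. Hence $\psi_x$ is concave.

Let $d(x)$ and $\omega(x)$ be the mean and standard deviation of $\psi_x(G)$. We have $\mathbb E[d(X)]=I$, and (10) gives $\mathbb E[\omega(X)]\le\sqrt v$. By Chebyshev's inequality, $|\psi_x(z)-d(x)|\le\omega(x)/\sqrt{Q(|z|)}$. So $\Psi$ is finite, and Fubini's theorem gives $\mathbb E[\Psi(G)]=I$.

To show (32), let $L=|z_1|$, and let $s(x)\ge0$ be the right derivative of $\psi_x$ at $-L$. A median is within one standard deviation of the mean, so $\psi_x(-L)\le\psi_x(0)\le d(x)+\omega(x)$. By concavity,

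$$\psi_x(G)\le d(x)+\omega(x)+s(x)(G+L).$$

For $\rho>0$ and $p=\rho/(1+\rho)$, it follows that

$$D_\alpha(W_x\|P_Y)=-\frac1p\log\mathbb E\left[e^{-p\psi_x(G)}\right]\le d(x)+\omega(x)+\frac{L^2}{2p}-\frac p2\left(s(x)-\frac Lp\right)^2.\tag{33}$$

By (9), the average of the left side is at least $I-\rho v/2$. Therefore

$$\mathbb E\left[\left(s(X)-\frac Lp\right)^2\right]\le(1+\rho)v+\frac{2\sqrt v}p+\frac{L^2}{p^2}\le\left(\sqrt{(1+\rho)v}+\frac{L+1}p\right)^2,$$

and hence

$$\mathbb E[s(X)]\le\left(1+\frac\rho2\right)\sqrt v+(2L+1)\left(1+\frac1\rho\right).\tag{34}$$

Choose $\rho=\sqrt{2L+1}\,v^{-1/4}$, or let $\rho\to\infty$ if $v=0$, to obtain $\mathbb E[s(X)]\le\sigma(L)$. Since $z_1\ge-L$, concavity gives $\psi_x(z_2)-\psi_x(z_1)\le s(x)(z_2-z_1)$. Averaging over $X$ proves (32). ∎

## Appendix D: Proof of Theorems 4 and 5

We first relate $\Psi$ to codes. Part a) below adapts Feinstein's maximal coding argument [27].

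**Lemma 4.** *Let $z\in\mathbb R$ and $\eta>0$.*

a) *Suppose that $X\in F$ a.s., $I(X;Y)<\infty$ and $\Phi(z)+\eta<1$. There is a code with distinct codewords in $F$, maximal error probability at most $\Phi(z)+\eta$, and $\log M\ge\Psi(z)+\log\eta-2$.*

b) *Suppose that a code of size $M$ has maximal error probability at most $\Phi(z)-\eta$. If $X$ is the codeword of an equiprobable message, then $\log M\le\Psi(z)-\log\eta$.*

*Proof:* For a), let $T=\psi_X(z)$. There is a $\gamma$ such that

$$\gamma+\log\mathbb P[T\ge\gamma]\ge\mathbb E[T]-2.\tag{35}$$

Otherwise $\mathbb P[T\ge\gamma]\le e^{\mathbb E[T]-2-\gamma}$ for all $\gamma$, and integration would give $\mathbb E[T]\le\mathbb E[T]-1$.

Let $A=\{x\in F:\psi_x(z)\ge\gamma\}$ and $\mathcal B_x=\{y:\imath(x;y)\ge\gamma\}$. For $x\in A$, we have $W_x(\mathcal B_x)\ge Q(z)$ and $P_Y(\mathcal B_x)\le e^{-\gamma}$.

Suppose that $m\ge0$ codewords have been chosen, with regions $\mathcal D_j\subset\mathcal B_{x_j}$ whose union is $U$. If $m<\eta P_X(A)e^\gamma$, then $P_Y(U)<\eta P_X(A)$, so some $x\in A$ has $W_x(U)<\eta$. Add this $x$ with the region $\mathcal B_x\setminus U$. That region has probability at least $Q(z)-\eta>0$ under $W_x$, which also shows that $x$ was not chosen before. The process continues until $m\ge\eta P_X(A)e^\gamma$, and (35) gives a).

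For b), split $\mathcal D_m$ according to whether $\imath(x_m;y)>\psi_{x_m}(z)$. This gives

$$Q(z)+\eta\le W_{x_m}(\mathcal D_m)\le Q(z)+e^{\psi_{x_m}(z)}P_Y(\mathcal D_m).$$

Thus $\psi_{x_m}(z)\ge\log\eta-\log P_Y(\mathcal D_m)$. Average over $m$, and use Jensen's inequality with $\sum_mP_Y(\mathcal D_m)\le1$. ∎

Let $v$ be as in the theorem being proved. For Theorem 5, let $F$ be the set of codewords, so that $\mathbb I(F)\le\log M$. In both theorems, Lemma 3 then applies with this $v$ to every input in $F$. Put $r=1+v^{1/4}$. All implied constants below depend only on the error probabilities.

Given $\epsilon$, let

$$z=\Phi^{-1}(\epsilon),\qquad\eta=\frac{\min\{\epsilon,1-\epsilon\}}{4(1+\sqrt v)}.$$

Then $\log(1/\eta)=O(r)$. For $|k|\le2$ we have $\Phi^{-1}(\epsilon+k\eta)=z+O(\eta)$, so (32) gives $\Psi(\Phi^{-1}(\epsilon+k\eta))=\Psi(z)+O(1)$.

*Achievability.* Apply Lemma 4a) at $\Phi^{-1}(\epsilon-\eta)$. For every input in $F$, it gives a code for $F$ with maximal error probability at most $\epsilon$ and size $M'$ satisfying

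$$\log M'\ge\Psi(z)-O(r).\tag{36}$$

*Converse.* Consider a code of size $M$ with average error probability at most $\epsilon$. By Markov's inequality, at least $\eta M$ messages have error probability at most $\epsilon+\eta$. Let $X$ be the codeword of a message equiprobable among these. Lemma 4b) at $\Phi^{-1}(\epsilon+2\eta)$ gives

$$\log M\le\Psi(z)+O(r).\tag{37}$$

If the maximal error probability is at most $\epsilon$, no message is discarded.

It remains to estimate $\Psi$. For every input in $F$, with $z_j=\Phi^{-1}(\epsilon_j)$,

$$\Psi(z)\ge I(X;Y)-\sqrt v\,[-z]^+-O(r),\tag{38}$$

$$\Psi(z)\le I(X;Y)+\sqrt v\,\ell(\epsilon)+O(r),\tag{39}$$

$$\Psi(z_2)-\Psi(z_1)\le\sqrt v\,(z_2-z_1)+O(r),\tag{40}$$

where

- (38) uses $\Psi(0)\ge\mathbb E[\Psi(G)]=I(X;Y)$, which is Jensen's inequality, followed by monotonicity if $z\ge0$ and by (32) if $z<0$;
- (39) holds because $\mathbb E[\Psi(z)-\Psi(G)]\le\mathbb E[(z-G)^+\sigma(|G|)]$ and $\mathbb E[(z-G)^+]=\ell(\epsilon)$;
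- (40) is (32).

Combining (36) with (38) and taking the supremum over inputs proves (12). Combining (37) with (39) proves (13). It also proves (15), since $H(S|Y)=\log M-I(X;Y)$.

Finally, apply (37) at $\epsilon_2$, then (40), and then (36) at $\epsilon_1$ with the same input. This proves (14) and (16).

## Appendix E: Proof of Theorem 6

Write $V=V_{\mathsf G}(C)$ and $\mu^\star=\mathcal N(0,(1+u)\mathbf I)$. Then

$$D(W_x\|\mu^\star)=nC+\frac{|x|^2-nu}{2(1+u)},\tag{41}$$

so $\mathbb I(B_n)\le nC$. For a lower bound, condition $\mathcal N(0,u\mathbf I)$ on the event $nu-1\le|X|^2\le nu$, whose probability $\pi_n$ is of order $n^{-1/2}$. The resulting output satisfies $P_Y\le\mu^\star/\pi_n$. Hence

$$I(X;Y)=\mathbb E[D(W_X\|\mu^\star)]-D(P_Y\|\mu^\star)\ge nC-O(\log n).$$

*Exponents.* By Theorem 3 and the continuity of $E_{\mathsf G}$ in $C$, every sequence $F_n$ under consideration has exponents at least $E_{\rm r}(R,C)$ and $E_{\rm sc}(R,C)$. For $B_n$, the error exponent equals $E_{\rm r}(R,C)$ between the critical rate and capacity [2], [3, Sec. 7.4].

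By [4], the strong converse exponent of $B_n$ is the minimum of

$$[R-I(\mathsf X;\tilde{\mathsf Y})]^++D(P_{\tilde{\mathsf Y}|\mathsf X}\|W|P_{\mathsf X})$$

over scalar pairs with $\mathbb E[\mathsf X^2]\le u$. As $\rho$ decreases from $0$ to $-1$, the mutual information in (25), with $n=1$, moves continuously from $C$ to $\infty$. Choose $\rho$ so that it equals $R$. By (26), the minimum is then at most $E_{\mathsf G}(\rho,C)-\rho R\le E_{\rm sc}(R,C)$. This proves a).

*Bounds (12), (14) and (16).* By [6, Theorem 54],

$$\log M^\star(B_n,\epsilon)=nC-\sqrt{nV}\,Q^{-1}(\epsilon)+O(\log n).\tag{42}$$

The same expansion is achieved under maximal error probability with all codewords on the sphere $|x|^2=nu$. This shows that (14) is tight, and that (12) is tight for $\epsilon\le\frac12$. It also shows that (16) is tight: every subcode of an optimal code for $B_n$ at $\epsilon_2$ is a code for $B_n$, and so is limited by (42) at $\epsilon_1$.

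For (12) with $\epsilon>\frac12$, let $F_n$ consist of $\lceil e^{nC}\rceil$ points so far apart that $\mathbb I(F_n)\ge\log|F_n|-1$. Any code for $F_n$ decodes correctly with probability at most $|F_n|/M$. Hence $\log M^\star(F_n,\epsilon)\le\mathbb I(F_n)+O(1)$.

*Bounds (13) and (15).* Let $F_n=\{x_1,\dots,x_M\}$ be a code on the sphere that has maximal error probability at most $\epsilon$ and achieves (42). Put

$$\mu=\frac12\mu^\star+\frac1{2M}\sum_{m=1}^MW_{x_m}.$$

For $x\in F_n$,

$$\log\frac{dW_x}{d\mu}(Y)\le\log2+\min\{\log M,S_n\},\qquad S_n=\log\frac{dW_x}{d\mu^\star}(Y).$$

By rotational symmetry, under $W_x$ the variable $S_n$ is distributed as a sum of $n$ i.i.d. variables with mean $C$ and variance $V$. The central limit theorem therefore gives

$$\mathbb I(F_n)\le\max_{x\in F_n}D(W_x\|\mu)\le\log(2M)-\mathbb E[(\log M-S_n)^+]=\log M-\sqrt{nV}\,\ell(\epsilon)+o(\sqrt n).\tag{43}$$

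Together with (13), this shows that $\mathbb I(F_n)/n\to C$. Since $M^\star(F_n,\epsilon)\ge M$ and $H(S|Y)\ge\log M-\mathbb I(F_n)$, both (13) and (15) are tight.

## Appendix F: Proof of Theorem 7

By [1, Theorem 1 and Corollary 2],

$$\mathbb E[\jmath\mid\mathsf X^\star]=C(\beta)\ \text{ a.s.},\qquad V(\beta)=\mathbb E\big[\mathrm{Var}[\imath(\mathsf X^\star;\mathsf Y^\star)\mid\mathsf X^\star]\big].\tag{44}$$

Thus (17) is (10) with $n=1$.

Suppose that $\mathsf X^\star$ has finite variance and that equality holds. By Corollary 2, $\mathsf X^\star\sim\mathcal N(x_0,u)$ for some $x_0$. The concave function $C(\cdot)$ is strictly increasing up to $\beta$, so $u>0$. Then (41) and (44) give

$$\lambda^\star(\mathsf b(x)-\beta)=\frac{(x-x_0)^2-u}{2(1+u)}$$

for almost every $x$, so $\mathsf b$ is quadratic almost everywhere.

To show (18), draw $X^n$ i.i.d. from $P_{\mathsf X^\star}$ and let $\jmath_i$ be the tilted information density of the $i$th letter. Fix $\theta>0$, and condition on the event

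$$A_n=\Big\{n\beta-\theta\sqrt n\le\sum_{i=1}^n\mathsf b(X_i)\le n\beta\Big\}.$$

Its probability has a positive limit, and it equals $1$ if the cost is almost surely constant. By (44), $\jmath$ and $\mathsf b(\mathsf X^\star)$ are uncorrelated. The bivariate central limit theorem therefore shows that, given $A_n$, the variable $(\sum_i\jmath_i-nC(\beta))/\sqrt n$ converges in distribution to $\mathcal N(0,V(\beta))$.

The conditioned input lies in $F_n$, and its output distribution is at most $P_{\mathsf Y^\star}^{\otimes n}/\mathbb P[A_n]$. Its information density is consequently at least

$$\sum_{i=1}^n\jmath_i-\lambda^\star\theta\sqrt n+\log\mathbb P[A_n].$$

Feinstein's bound [27] provides, for every $\gamma>0$, a code of size $M$ with error probability at most $\mathbb P[\imath\le\log M+\gamma]+e^{-\gamma}$. Taking $\gamma=\log n$ gives (18) up to a loss of $\lambda^\star\theta\sqrt n$. Since $\theta>0$ is arbitrary, (18) follows.
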